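# The power sum and the Tsallis entropy of a universal probability on the critical line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power sum $\sum_s m(s)^q$ and the Tsallis entropy $S_q(m)$ of a universal probability $m$ converge for $q>1$ and diverge for $0<q<1$. We ask whether they can be continued analytically across the line $\operatorname{Re}q=1$. For every $m$, both functions trace space-filling curves on some segment of this line around $q=1$, so that segment cannot be crossed. For suitable $m$, however, both extend holomorphically to the whole plane minus an arbitrarily short segment. We also determine exactly which subsets of the line occur as the set of singular points.

## I. Introduction

A universal probability $m$ is determined only up to bounded factors. Tadaki [1] studied how its entropies depend on this choice. He showed that the Shannon entropy of $m$ is always infinite, and that the power sum and the Tsallis entropy,
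$$Z_m(q)=\sum_s m(s)^q,\qquad S_q(m)=\frac{Z_m(1)-Z_m(q)}{q-1},$$
converge for $q>1$ and diverge for $0<q<1$. He also evaluated the degree of randomness of their values, a study continued in [2].

These works concern real $q$. But $Z_m$ is a general Dirichlet series, and it converges uniformly on $\operatorname{Re}q\ge1$. Can one pass around $q=1$, as with the Riemann zeta function, and so assign a value to the divergent entropy? This question does not seem to have been considered. We answer it as follows.

(i) For every $m$ there is $\delta>0$ such that $\tau\mapsto Z_m(1+i\tau)$ maps every subinterval of $[-\delta,\delta]$ onto a set containing a disk. The same holds for the Tsallis entropy on subintervals not containing $0$.

(ii) For every $\delta>0$ there is $m$ for which both functions extend holomorphically to the plane minus the segment $[1-i\delta,1+i\delta]$.

(iii) The sets of $\tau$ for which $1+i\tau$ is a singular point, as $m$ varies, are exactly the closed symmetric neighborhoods of $0$ whose complement is r.e. open in $\emptyset''$.

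The closest precedents for (i) are the Peano curves obtained from lacunary power series by Salem and Zygmund [3] and by Kahane, Weiss and Weiss [4]. Our series is not lacunary, since the gaps between its frequencies are bounded. We use instead the fact that a fixed proportion of its mass lies near a lacunary sequence, and we rule out cancellation by the randomness of Chaitin's $\Omega$.

## II. Preliminaries

We identify finite binary strings with natural numbers. Intervals have positive length and disks have positive radius. Lebesgue measure is $\lambda$, and $\hat f(x)=\int f(\tau)e^{-i\tau x}\,d\tau$. The halting problem is $\emptyset'$, and its jump is $\emptyset''$. A subset of $\mathbb R$ is *r.e. open in* an oracle if it is the union of a family of rational open intervals that is recursively enumerable in that oracle.

We call $\tau\in\mathbb R$ *regular* for $m$ if $Z_m$ extends holomorphically from $\operatorname{Re}q>1$ to a neighborhood of $1+i\tau$. The remaining $\tau$ form the closed set $\operatorname{Sing}(m)$. At $\tau\ne0$, using $S_q(m)$ in place of $Z_m(q)$ gives the same notion.

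### A. Algorithmic information theory

We follow the terminology of [1]; see [5], [6] for the standard facts. A *computer* is a partial recursive function with prefix-free domain. Fix an optimal computer $U$, and let $K$ be its program-size complexity. A *semi-measure* is a nonnegative function with sum at most $1$. It is *lower-computable* if its values can be approximated effectively from below. A *universal probability* is a lower-computable semi-measure that dominates every other one up to a constant factor.

The function $2^{-K}$ is a universal probability, so every universal probability satisfies $-\ln m(s)=K(s)\ln2+O(1)$. We also use
$$2^{-K(a)}=O\big((1+|a-b|)^2\,2^{-K(b)}\big)\qquad(a,b\in\mathbb N).\tag{1}$$

Let $p_1,p_2,\dots$ be a computable enumeration of $\operatorname{dom}U$ without repetition. Put $\Omega_t=\sum_{u\le t}2^{-|p_u|}$ and $\Omega=\lim_t\Omega_t$. The real $\Omega$ is Martin-Löf random. By the theorem of Kučera and Slaman [7], in the form of [8, Lemma 1.1], every computable nondecreasing sequence of rationals $\alpha_t$ with finite limit $\alpha$ satisfies
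$$\alpha-\alpha_t=O(\Omega-\Omega_t).\tag{2}$$

## III. The tail of a universal probability

In this section we describe how the small values of $m$ are distributed. Barmpalias and Lewis-Pye [9] proved that the ratio $(\alpha-\alpha_t)/(\Omega-\Omega_t)$ converges; see also [8], [10]. Inequality (3) below extends their convergence statement from computable series to lower-computable ones. As in those works, we turn repeated oscillation into a randomness test.

**Lemma 1.** *Let $r$ be a lower-computable semi-measure on $\mathbb N^2$, and let $\varepsilon>0$. There is $L$ such that, for all sufficiently large $n$,*
$$\sum_{L\le k<n}\ \sum_{j\ge n}r(k,j)\le\varepsilon(\Omega-\Omega_n).$$

*Proof.* Choose computable nonnegative rational approximations $r_t\uparrow r$ with $r_t(k,j)=0$ unless $k,j<t$. Put
$$F(n,t)=\sum_{k\ge n}\sum_j r_t(k,j),\qquad R(n)=\lim_tF(n,t),\qquad d_n=\limsup_t\frac{R(n)-F(n,t)}{\Omega-\Omega_t}.$$
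The $d_n$ are finite by (2), and they decrease to a limit $d$. For $n>L$, the sum in the lemma is at most $R(L)-F(L,n)-R(n)$. It therefore suffices to prove
$$\liminf_n\frac{R(n)}{\Omega-\Omega_n}\ge d.\tag{3}$$

Suppose that (3) fails. There are rationals $0<a<b<d$ with $R(n)<a(\Omega-\Omega_n)$ for infinitely many $n$. Put $\rho=(1-a/b)/5$. Call $z=(n,k,u,t)$, where $n\le k\le u<t$, a *witness* if

- (a) $F(n,t)\le a(\Omega_t-\Omega_n)$;
- (b) $\Omega_t-\Omega_k\le\rho(\Omega_t-\Omega_n)$;
- (c) $F(k,v)-F(k,u)\ge b(\Omega_v-\Omega_u)$ for $u\le v\le t$.

These conditions are decidable. Put $I_z=[\Omega_n,\Omega_t]$ and $J_z=[\Omega_u,\Omega_t]\subseteq I_z$. We claim that every finite family of witnesses satisfies
$$\lambda\Big(\bigcup J_z\Big)\le(1-\rho/6)\,\lambda\Big(\bigcup I_z\Big).\tag{4}$$

Triple each $I_z$ about its center. Keep the tripled intervals that are maximal under inclusion, and pass to an irredundant subcover of their union. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. We thus obtain disjoint intervals $I_z$ with maximal triples and total length at least $\lambda(\bigcup I_z)/6$.

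Let $I=[\Omega_n,\Omega_t]$ be one of them, of length $\ell$. By maximality, every $I_{z'}$ that meets $I$ has length at most $2\ell$. Remove a piece of length $2\rho\ell$ from each end of $I$, and consider those $z'=(n',k',u',t')$ for which $J_{z'}$ meets what remains. By (b), $[\Omega_{k'},\Omega_{t'}]\subseteq I$, so $n\le k'$ and $t'\le t$.

Discard redundant ones among these $J_{z'}$, and cut each where the next begins. This writes their union as a union of nonoverlapping intervals $[\Omega_{u'},\Omega_v]$ with $v\le t'$. For each of them, (c) gives
$$b(\Omega_v-\Omega_{u'})\le F(k',v)-F(k',u')\le F(n,v)-F(n,u').$$
By (a), their total length is at most $a\ell/b$. Hence a part of $I$ of measure at least $(1-4\rho-a/b)\ell=\rho\ell$ meets no $J_{z'}$ of the family. This proves (4).

Let $J_z^+$ be the open interval concentric with $J_z$ and $1+\rho/6$ times as long. Put $V_0=(0,1)$, and let $V_{l+1}$ be the union of the $J_z^+$ over all witnesses with $I_z\subseteq V_l$. By compactness, the sets $V_l$ are uniformly r.e. open. Dilating each member of a finite family of intervals by $1+\rho/6$ multiplies the measure of the union by at most that factor. So (4) gives $\lambda(V_l)\le(1-\rho^2/36)^l$, and $(V_l)$ yields a Martin-Löf test.

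Assume $\Omega\in V_l$. Choose $n$ with $[\Omega_n,\Omega]\subseteq V_l$ and $R(n)<a(\Omega-\Omega_n)$. Then choose $k\ge n$ with $\Omega-\Omega_k<\rho(\Omega-\Omega_n)$. Since $d_k>b$, the sequence $F(k,v)-b\Omega_v$, $v\ge k$, takes a value below its limit. It therefore attains its minimum at some $u$. For all large $t$, the tuple $z=(n,k,u,t)$ is a witness with $\Omega\in J_z^+$. Thus $\Omega\in V_{l+1}$. By induction $\Omega$ fails the test, a contradiction. ∎

Now fix a universal probability $m$. Let $\mu$ be the measure on $(0,\infty)$ that places mass $m(s)$ at $-\ln m(s)$ for each $s$. Then
$$Z_m(1+i\tau)=\int e^{-i\tau x}\,d\mu(x).$$
Put
$$B_j=[4^j,4^{j+1}),\qquad \nu_j=2\cdot4^j,\qquad T_J=\mu([4^J,\infty)),\qquad \beta_J=\sup_{j\ge J}\mu(B_j).$$

**Lemma 2.** *The following hold.*

1. *There are $\kappa\in(0,1)$ and $\Lambda_0$ such that $\mu([\nu_j-\Lambda_0,\nu_j+\Lambda_0])\ge8\kappa\,\mu(B_j)$ for all large $j$.*
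2. *Both $\beta_J$ and $4^{-J}\big(1+\int_{x<4^J}x\,d\mu\big)$ are $o(T_J)$.*
3. *For every $\varepsilon>0$ there is $\Lambda$ such that, for all large $J$,*
$$\sum_{j\ge J}\mu\{x:\Lambda<|x-\nu_j|<4^J\}\le\varepsilon T_J.$$

*Proof.* We first recall the counting argument of Chaitin and Solovay (see [6]). The total weight of the halting programs of length $\ell$ is a lower-computable semi-measure in $\ell$. Hence $O(2^{\ell-K(\ell)})$ strings have complexity $\ell$.

Conversely, for large $\ell$, append an arbitrary string of length $\ell-K(\ell)$ to a shortest program for $\ell$. This describes $2^{\ell-K(\ell)}$ strings, each of complexity at most $\ell+O(1)$. By the upper bound and (1), at most half of them have complexity below $\ell-D$, for a suitable constant $D$. Taking $\ell=\lfloor n/\ln2\rfloor$, we obtain constants $c,\Lambda_0>0$ with
$$\mu([n,n+1))=O(2^{-K(n)}),\qquad \mu([n-\Lambda_0,n+\Lambda_0])\ge c\,2^{-K(n)},\tag{5}$$
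the second bound holding for large $n$.

The sum $\sum_{n\in B_j}2^{-K(n)}$ is a lower-computable semi-measure in $j$, so $\mu(B_j)=O(2^{-K(j)})$. Since $K(\nu_j)=K(j)+O(1)$, part 1 follows from (5). Moreover $\Omega_{j+1}-\Omega_j=O(2^{-K(j)})$, so (5) gives
$$\Omega-\Omega_J=O(T_J).\tag{6}$$

Apply Lemma 1 with $r(k,k+1)=2^{-K(k)}$ and $r=0$ elsewhere. It yields $2^{-K(j)}=o(\Omega-\Omega_j)$, and hence $\beta_J=o(T_J)$ by (6). The other quantity in part 2 is $O(2^{-K(J)})$ by (1), so it is also $o(T_J)$.

For part 3, let $r(k,j)$, for $k<j$, be the sum of $2^{-K(n)}$ over the integers $n$ with $4^k\le|n+\frac12-\nu_j|<4^{k+1}$. Put $r(k,j)=0$ for $k\ge j$. These sets of integers are disjoint, so $r$ is a lower-computable semi-measure. Lemma 1, together with (5) and (6), gives the result with $\Lambda=4^L$. ∎

## IV. The power sum and the Tsallis entropy near $q=1$

In this section we prove (i). To treat both functions at once, we first prove a more general theorem in which the value to be attained may move with $\tau$. Put
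$$g_J(\tau)=\int_{x<4^J}e^{-i\tau x}\,d\mu(x),$$
so that $|Z_m(1+i\tau)-g_J(\tau)|\le T_J$.

The proof uses Riesz products. We take their coefficients small, so that all unwanted Fourier coefficients are of second order. This device is familiar from Drury's work on Sidon sets [11].

**Theorem 3.** *Let $m$ be a universal probability. There are $\delta,\gamma,C>0$ such that, for every $L$ and all $J\ge J_0(m,L)$, the following holds. If $w\colon\mathbb R\to\mathbb C$ is $L$-Lipschitz, $|\tau_0|\le\delta$, and*
$$|g_J(\tau_0)-w(\tau_0)|\le\gamma T_J,\tag{7}$$
*then $Z_m(1+i\tau)=w(\tau)$ for some $\tau$ with $|\tau-\tau_0|\le C4^{-J}$.*

*Proof.* Take $\kappa$ and $\Lambda_0$ from Lemma 2, and put $\gamma=\kappa^2/16$. Take $\Lambda\ge\Lambda_0$ from part 3 of that lemma with $\varepsilon=\kappa\gamma$, and put $\delta=1/(2\Lambda)$.

Fix a probability density $\psi$ with finite second moment $\sigma^2$ such that $0\le\hat\psi\le1$ and $\hat\psi(x)=0$ for $|x|\ge1$. For example, $\hat\psi$ may be the normalized autocorrelation of a smooth nonnegative even function supported in $(-\frac12,\frac12)$.

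We prove the following step for all large $J$: *if $|\tau_0|\le2\delta$ and (7) holds, then (7) holds for some pair $(J',\tau_1)$ with $J'>J$ and $|\tau_1-\tau_0|\le(2\sigma/\gamma)4^{-J}$.* For fixed $L$, all error terms below are uniform in $\tau_0$ and $w$.

Let $J'$ be least with $T_{J'}\le(1-\gamma)T_J$. Put $W=4^J$ and $\Delta=T_J-T_{J'}$. Then
$$\gamma T_J\le\Delta\le\gamma T_J+\beta_J.\tag{8}$$
Put $G=g_{J'}-g_J$, and write $D=w(\tau_0)-g_J(\tau_0)=|D|e^{i\theta}$. Let $\eta=\kappa|D|/(2\Delta)$. By (7) and (8), $\eta\le\kappa/2$. Define the nonnegative function
$$P(\tau)=W\psi\big(W(\tau-\tau_0)\big)\prod_{J\le j<J'}\big(1+2\eta\cos(\nu_j\tau+\theta)\big).$$
For a vector $\epsilon$ with entries $\epsilon_j\in\{-1,0,1\}$, $J\le j<J'$, put $\nu_\epsilon=\sum\epsilon_j\nu_j$. Expanding the product gives
$$\hat P(x)=\sum_\epsilon\eta^{\sum|\epsilon_j|}\,e^{i\theta\sum\epsilon_j}\,e^{-i\tau_0(x-\nu_\epsilon)}\,\hat\psi\Big(\frac{x-\nu_\epsilon}{W}\Big).$$
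The $\nu_\epsilon$ are distinct multiples of $2W$, so at most one term is nonzero at each $x$. In particular, $P$ is a probability density, and $|\hat P(x)|\le\eta^2$ unless $x$ is at distance less than $W$ from $0$ or from some $\pm\nu_j$.

Let $\mathbb E$ denote expectation under $P$. Near $0$, only the term $\epsilon=0$ contributes to $\hat P$. Hence $W(\tau-\tau_0)$ has second moment $\sigma^2$, and
$$\mathbb E\,W|\tau-\tau_0|\le\sigma.\tag{9}$$

*The mean of $G$.* We have $\mathbb EG=\int_{[4^J,4^{J'})}\hat P\,d\mu$. Since $(\nu_j-W,\nu_j+W)\subseteq B_j$, it follows that $|\mathbb EG-\eta e^{i\theta}A|\le\eta^2\Delta$, where
$$A=\sum_{J\le j<J'}\int e^{-i\tau_0(x-\nu_j)}\,\hat\psi\Big(\frac{x-\nu_j}{W}\Big)\,d\mu(x).$$
For $|x-\nu_j|\le\Lambda$ and large $J$, the integrand has real part at least $1/4$, because $|\tau_0|\Lambda\le1$. Parts 1 and 3 of Lemma 2 give
$$\operatorname{Re}A\ge2\kappa\Delta-\kappa\gamma T_J\ge\kappa\Delta.$$
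Consequently
$$2\operatorname{Re}(\overline D\,\mathbb EG)\ge2|D|\eta(\kappa-\eta)\Delta\ge\kappa\eta\Delta|D|.\tag{10}$$

*The second moment of $G$.* We have $\mathbb E|G|^2=\iint\hat P(x-y)\,d\mu(x)\,d\mu(y)$, where $x,y\in[4^J,4^{J'})$. Fix $x\in B_j$, and consider the $y\le x$ with $|\hat P(x-y)|>\eta^2$. Those in $B_j\cup B_{j-1}$ have mass at most $2\beta_J$.

For the others, $3\cdot4^{j-1}<x-y<4^{j+1}$, which forces $|x-y-\nu_j|<W$. These $y$ lie in an interval of length $2W$, which meets at most two of the blocks $B_J,B_{J+1},\dots$. So they too have mass at most $2\beta_J$. By symmetry,
$$\mathbb E|G|^2\le\eta^2\Delta^2+8\beta_J\Delta.\tag{11}$$

*The choice of $\tau_1$.* Since $\eta\Delta=\kappa|D|/2$, (10) and (11) give
$$\mathbb E|G-D|^2\le(1-\kappa^2/4)|D|^2+o(T_J^2).$$
Thus $\mathbb E|G-D|\le(1-2\gamma)\gamma T_J+o(T_J)$. By part 2 of Lemma 2, the Lipschitz constant of $g_J-w$ is $o(WT_J)$. Using (9), we obtain
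$$\mathbb E\Big[\,|g_{J'}(\tau)-w(\tau)|+\frac{\gamma^2T_J}{2\sigma}\,W|\tau-\tau_0|\,\Big]\le\Big(1-\frac{3\gamma}2+o(1)\Big)\gamma T_J.$$
By (8), the right side is less than $\gamma T_{J'}$ for large $J$. So at some $\tau_1$ both terms in the bracket are at most $\gamma T_{J'}$. This proves the step.

Finally, put $C=3\sigma/\gamma$, and require also that $C4^{-J_0}\le\delta$. Starting from $|\tau_0|\le\delta$, we may repeat the step indefinitely, since the total displacement is at most $C4^{-J}$. The resulting points converge to some $\tau$. As $g_J\to Z_m(1+i\,\cdot)$ uniformly and $T_J\to0$, we have $Z_m(1+i\tau)=w(\tau)$. ∎

**Corollary 4.** *For every universal probability $m$ there are $\delta,c>0$ such that the following hold for every interval $I\subseteq[-\delta,\delta]$.*

1. *The set $\{Z_m(1+i\tau):\tau\in I\}$ contains a disk whose radius is at least $c$ times the diameter of the set.*
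2. *If $0\notin I$, then $\{S_{1+i\tau}(m):\tau\in I\}$ contains a disk.*

*In particular, $[-\delta,\delta]\subseteq\operatorname{Sing}(m)$.*

*Proof.* Let $\tau_0$ be the midpoint of $I$, and let $J$ be least with $C4^{-J}<\lambda(I)/2$. By shrinking $\delta$ we make $J$ as large as needed. Theorem 3 with constant $w$ shows that the first set contains the disk of radius $\gamma T_J$ about $g_J(\tau_0)$. By part 2 of Lemma 2, $g_J$ varies by $o(T_J)$ on $I$, so the set lies in the concentric disk of radius $2T_J$.

Next, $S_{1+i\tau}(m)=v$ is equivalent to $Z_m(1+i\tau)=w_v(\tau)$, where $w_v(\tau)=Z_m(1)-i\tau v$. For each $J$, the $v$ for which $w_v$ satisfies (7) form a disk, and all of them satisfy $|v|\le3/|\tau_0|$. Apply Theorem 3 with $L=3/|\tau_0|$ and a sufficiently large $J$.

The last assertion holds because a smooth curve has area zero. ∎

## V. The analytic continuation of the power sum

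Corollary 4 might suggest that the whole line is always a natural boundary. We now show that this is false. We smooth the distribution of program lengths by a kernel whose Fourier transform has compact support, and then discretize by quantiles, as is done for Beurling primes [12]. The resulting values must be assigned to strings in a way that is both lower-computable and universal.

Fix a rational $\delta>0$. With $\operatorname{sinc}y=(\sin y)/y$, let
$$\varphi(x)=A\big(\operatorname{sinc}^2(\delta x/2)+\operatorname{sinc}^2(\delta x/2+1)\big),$$
where the integer $A$ is so large that $\int_{-1}^0e^x\varphi(x)\,dx\ge2$. Then $\varphi$ is computable and integrable, $1/\varphi(x)=O(1+x^2)$, and $\hat\varphi$ vanishes outside $[-\delta,\delta]$. Put
$$\ell_t=|p_t|\ln2+1,\qquad \Phi(x)=\varphi(x)+\sum_{t\ge1}e^{-\ell_t}\varphi(x-\ell_t).$$
The function $\Phi$ is integrable, and $\hat\Phi$ also vanishes outside $[-\delta,\delta]$. Hence $\Phi$ and each of its derivatives are bounded.

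Write $\mathcal Lf(q)=\int_0^\infty e^{-(q-1)x}f(x)\,dx$. By Fourier inversion,
$$\mathcal L\Phi(q)=\frac1{2\pi}\int_{-\delta}^{\delta}\frac{\hat\Phi(\xi)}{q-1-i\xi}\,d\xi\qquad(\operatorname{Re}q>1).\tag{12}$$
The right side is holomorphic outside $[1-i\delta,1+i\delta]$.

Call $h\colon[0,\infty)\to[0,\infty)$ *admissible* if it is integrable and smooth, it and each of its derivatives are bounded, and it is the pointwise limit of a nondecreasing, uniformly computable sequence of functions $h_t\ge0$.

**Theorem 5.** *For every admissible $h$ there are a universal probability $m$ and a rational $c>0$ such that $c^{-q}Z_m(q)-\mathcal L\Phi(q)-\mathcal Lh(q)$ extends to an entire function.*

*Proof.* Put
$$f=\Phi+h,\qquad f_t(x)=\varphi(x)+\sum_{1\le u\le t}e^{-\ell_u}\varphi(x-\ell_u)+h_t(x).$$
The functions $N_t(x)=\int_0^xe^yf_t(y)\,dy$ and $N(x)=\int_0^xe^yf(y)\,dy$ are increasing bijections of $[0,\infty)$. Let $X_t$ and $X$ be their inverses. The $X_t$ are uniformly computable and decrease to $X$. By the choice of $A$,
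$$N_t(x)\ge N_{t-1}(x)+2\qquad(x\ge\ell_t).\tag{13}$$

We maintain a computable bijection $\pi_t$ from strings to positive integers, called *ranks*. Let $\pi_0$ be the standard order. At stage $t\ge1$, compute an integer $n_t$ with
$$N_{t-1}(\ell_t)\le n_t\le N_{t-1}(\ell_t)+2.$$
If $U(p_t)$ has rank greater than $n_t$, move it to rank $n_t$, and increase by one the rank of each string that it overtakes. Otherwise change nothing.

For each $s$, the number $X_t(\pi_t(s))$ is nonincreasing in $t$. This is clear unless $s$ is overtaken. In that case its old rank $n$ is at least $n_t$, so $X_{t-1}(n)\ge\ell_t$, and (13) gives $X_t(n+1)\le X_{t-1}(n)$. Also $n_t\le N_t(\ell_t)$, so
$$X_t\big(\pi_t(U(p_t))\big)\le\ell_t.\tag{14}$$

Since $n_t\ge N_0(\ell_t)\to\infty$, the occupant of each rank changes only finitely often. The rank of a fixed $s$ never exceeds $N(X_0(\pi_0(s)))$. Hence $\pi_t$ converges pointwise to a bijection $\pi$. Moreover,
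$$\sum_{n\ge1}e^{-X(n)}\le\int_0^\infty e^{-X(u)}\,du=\int_0^\infty f(x)\,dx<\infty.$$
For a small rational $c>0$, therefore, $m(s)=c\,e^{-X(\pi(s))}$ is a lower-computable semi-measure. By (14), $m(s)\ge(c/e)2^{-K(s)}$. Thus $m$ is universal.

Now $c^{-q}Z_m(q)=\sum_{n\ge1}y_q(n)$, where $y_q(u)=e^{-qX(u)}$. With $x=X(u)$ we have $du=e^xf(x)\,dx$. By induction,
$$y_q^{(M)}(u)=e^{-(q+M)x}\,Q_M,$$
where $Q_M$ is a polynomial in $q$, $1/f(x)$ and the derivatives of $f$ at $x$. Since $f\ge\varphi$, it grows at most polynomially in $x$, locally uniformly in $q$. For $\operatorname{Re}q>1$, the Euler–Maclaurin formula gives
$$\sum_{n\ge1}y_q(n)=\int_1^\infty y_q(u)\,du+E_M(q)+\int_1^\infty b_M(u)\,y_q^{(M)}(u)\,du.$$
Here $b_M$ is bounded, and $E_M(q)$ is a linear combination of $y_q(1),\dots,y_q^{(M-1)}(1)$, so it is entire. The first integral differs from $\mathcal Lf(q)$ by an entire function. The last integral is holomorphic for $\operatorname{Re}q>1-M$. Since $M$ is arbitrary, the theorem follows. ∎

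Taking $h=0$ gives (ii). A similar conclusion holds, on a half-plane, for a universal probability of the special form $2^{-K_V}$.

**Corollary 6.** *Let $\delta>0$ and $\Gamma=[1-i\delta,1+i\delta]$.*

1. *There is a universal probability $m$ such that $Z_m(q)$ and $S_q(m)$ extend holomorphically to $\mathbb C\setminus\Gamma$.*
2. *There is an optimal computer $V$ such that $\sum_s2^{-qK_V(s)}$ extends holomorphically to $\{\operatorname{Re}q>0\}\setminus\big(\Gamma+\frac{2\pi i}{\ln2}\mathbb Z\big)$.*

*Proof.* We may assume that $\delta$ is rational and less than $1$. Part 1 follows from (12) and Theorem 5 with $h=0$.

For part 2, use the same construction and put $K'(s)=\lfloor X(\pi(s))/\ln2\rfloor+1$. The relation $K'(s)\le\ell$ is r.e., the sum $\sum_s2^{-K'(s)}$ is finite, and $K'\le K+O(1)$. Apply the Kraft–Chaitin theorem to the requests $(s,\ell+d)$ with $\ell\ge K'(s)$, for a large constant $d$. This gives an optimal computer $V$ with $K_V=K'+d$.

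The number of $s$ with $K'(s)\le\ell$ is
$$a_\ell=N(\ell\ln2)+O(1)=\frac1{2\pi}\int_{-\delta}^\delta\frac{\hat\Phi(\xi)\,2^{(1+i\xi)\ell}}{1+i\xi}\,d\xi+O(1).$$
Therefore $\sum_s2^{-qK'(s)}=(1-2^{-q})\sum_{\ell\ge0}a_\ell2^{-q\ell}$ differs from
$$\frac{1-2^{-q}}{2\pi}\int_{-\delta}^\delta\frac{\hat\Phi(\xi)\,d\xi}{(1+i\xi)(1-2^{1+i\xi-q})}$$
by a function holomorphic for $\operatorname{Re}q>0$. The displayed function is holomorphic outside $\Gamma+\frac{2\pi i}{\ln2}\mathbb Z$. ∎

## VI. The singular set of a universal probability

We finally show that Corollary 4 is the only restriction on the singular set, apart from symmetry and arithmetical complexity.

**Theorem 7.** *A set $\Sigma\subseteq\mathbb R$ equals $\operatorname{Sing}(m)$ for some universal probability $m$ if and only if $\Sigma=-\Sigma$, the point $0$ is interior to $\Sigma$, and $\mathbb R\setminus\Sigma$ is r.e. open in $\emptyset''$.*

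*Proof. Necessity.* Symmetry follows by complex conjugation, and $0$ is an interior point by Corollary 4. A real $\tau$ is regular if and only if there are rationals $y$, $C$ and $\rho>1$ such that $1+(\tau-y)^2<\rho^2$ and
$$|Z_m^{(k)}(2+iy)|/k!\le C\rho^{-k}\quad\text{for all }k.\tag{15}$$
The values $m(s)$ and their sum are uniformly computable in $\emptyset'$, and $m(s)^2|\ln m(s)|^k/k!\le m(s)$. So the coefficients in (15) are uniformly computable in $\emptyset'$, and $\emptyset''$ decides (15).

*Sufficiency.* We first note that $\Sigma$ is the set of subsequential limits of a $\emptyset'$-computable sequence of rationals $\tau_j$. This is a relativization of a known fact [13], [14], whose proof we recall.

Let $\mathcal W$ be a family of rational open intervals, r.e. in $\emptyset''$, with union $\mathbb R\setminus\Sigma$. The true-stage approximation gives $\emptyset'$-computable finite families $\mathcal W_n$ such that each member of $\mathcal W$ belongs to almost all $\mathcal W_n$, and $\mathcal W_n\subseteq\mathcal W$ infinitely often. At step $n$, list one rational not covered by $\mathcal W_n$ from each interval $[l/n,(l+1)/n]\subseteq[-n,n]$, $l\in\mathbb Z$, that contains one. The resulting sequence is as required.

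By the limit lemma, $\tau_j$ is the eventual value of a uniformly computable sequence $\tau_{j,t}$. Code pairs by positive integers $k=\langle j,t\rangle$, and put $\sigma_k=\tau_{j,t}$. Let $Y$ consist of those $\langle j,t\rangle$ for which $t$ is the least stage from which $\tau_{j,\cdot}$ is constant. The complement of $Y$ is r.e., and the subsequential limits of $(\sigma_k)_{k\in Y}$ form $\Sigma$.

Choose a rational $\delta>0$ with $[-\delta,\delta]\subseteq\Sigma$, and define $\Phi$ from this $\delta$. Choose a computable increasing sequence $n_k=4^{J_k}$, with $n_0=1$, such that
$$2^{-k}e^{-|\sigma_k|}n_k\ge k\,n_{k-1},\qquad n_k(1+1/n_{k-1})^{-n_k}\le1.\tag{16}$$
Put $\alpha_k=2^{-K(k)}e^{-|\sigma_k|}$. Then $\sum\alpha_k\le1$, and $\alpha_kn_k\ge k\,n_{k-1}$ for large $k$. Define
$$h(x)=\sum_{k\ge1}\alpha_k\,\frac{x^{n_k-1}e^{-x}}{(n_k-1)!}\,v_k(x),\qquad v_k(x)=\begin{cases}1+\cos\sigma_kx&(k\in Y),\\2&(k\notin Y).\end{cases}$$
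The $M$th derivative of the $k$th term is bounded by $2\alpha_k(2+|\sigma_k|)^M$, which is summable in $k$. Also $\int h\le2$. Approximating $2^{-K(k)}$ from below and enumerating the complement of $Y$ can only increase the terms. Hence $h$ is admissible. For $\operatorname{Re}q>1$,
$$\mathcal Lh(q)=\sum_{k\notin Y}2\alpha_kq^{-n_k}+\sum_{k\in Y}\alpha_k\Big(q^{-n_k}+\tfrac12(q-i\sigma_k)^{-n_k}+\tfrac12(q+i\sigma_k)^{-n_k}\Big).\tag{17}$$

Apply Theorem 5 to $ah$, where the positive integer $a$ is chosen below. The resulting $Z_m$ has the same singular points on the line as $H=\mathcal L\Phi+a\,\mathcal Lh$.

Let $\tau\notin\Sigma$. Then $|\tau|>\delta$, and all but finitely many $\sigma_k$ with $k\in Y$ are bounded away from $\pm\tau$. On a small disk about $1+i\tau$ we thus have $|q|\ge1$, and $|q\pm i\sigma_k|\ge1$ for all but finitely many $k\in Y$. So (17) converges uniformly there, and by (12) the point $\tau$ is regular.

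Now let $0\ne\tau\in\Sigma$. Let $k\to\infty$ through elements of $Y$ with $\sigma_k\to\tau$, and put $q_k=1+1/n_k+i\sigma_k$. Differentiate (17) at $q_k$. The terms of index below $k$ contribute at most $2n_{k-1}$ in modulus. By (16), the terms of index above $k$ contribute at most $2$. In the $k$th term we have
$$\tfrac12(q_k-i\sigma_k)^{-n_k-1}=\tfrac12(1+1/n_k)^{-n_k-1}\ge\tfrac18,$$
while the other two powers tend to $0$ because $\tau\ne0$. Therefore
$$|(\mathcal Lh)'(q_k)|\ge\big(\tfrac18e^{-|\tau|}-o(1)\big)\,n_k2^{-K(k)}\longrightarrow\infty.\tag{18}$$
If $|\tau|>\delta$, then $\mathcal L\Phi$ is holomorphic at $1+i\tau$, so $|H'(q_k)|\to\infty$.

It remains to exclude cancellation when $|\tau|\le\delta$. The numbers $\int_{B_j}\Phi$ are lower-computable and summable, so they are $O(2^{-K(j)})$. By (1) and $K(J_k)=K(k)+O(1)$,
$$|(\mathcal L\Phi)'(q_k)|\le\int_0^\infty xe^{-x/n_k}\Phi(x)\,dx\le C_0\,n_k2^{-K(k)},$$
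where $C_0$ does not depend on $a$ or $\tau$. Choose $a>8C_0e^{\delta}$. Then (18) again gives $|H'(q_k)|\to\infty$.

Since $q_k\to1+i\tau$, every nonzero point of $\Sigma$ is singular. So is $0$, because $\operatorname{Sing}(m)$ is closed. ∎

## VII. Conclusion

We have determined where the power sum and the Tsallis entropy of a universal probability can be continued across the line $\operatorname{Re}q=1$. The point $q=1$, at which the Shannon entropy diverges, always lies inside a singular segment on which both functions are space-filling. For suitable $m$ there are no singularities outside a short segment, and the divergent entropies of order $0<q<1$ then have finite analytic continuations. We have not determined the degrees of randomness of these continued values.
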